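\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fn}[1]{\|{#1}\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[Testing mixtures via reweighted eigenvalues]{Testing the mixture model hypothesis via reweighted eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a probability measure $\mu$ on $\R^d$ can be split into parts with different second order statistics. For two parts, Boedihardjo, Kileel and Tombs bounded the separation by the spectral gap of the 4th moment operator, with a cubic loss and under $L^8$-$L^2$ equivalence. We show that reweighting the operator removes both the loss and the assumption: for every $\mu$ with finite second moments, one eigenvalue determines the separation within a factor $\sqrt3$. We then prove an inequality for any number $k$ of parts, in which both sides have the optimal dependence on $k$. This confirms a conjecture of those authors. Finally, a single explicit weight gives a test under $L^p$-$L^2$ equivalence for every $p>2$, and we find its sharp exponent.
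\end{abstract}
\maketitle

\section{Introduction}
\subsection{The mixture model hypothesis}
Write $\mathcal P_p(\R^d)$ for the probability measures on $\R^d$ with finite $p$th moments, and $B_\mu=\int xx^T\,d\mu(x)$ for $\mu\in\mathcal P_2(\R^d)$. Boedihardjo, Kileel and Tombs \cite{BKT} introduced the separation parameter
\[s(\mu)=\frac12\sup_{\mu=\frac12\mu_1+\frac12\mu_2}\fn{B_{\mu_1}-B_{\mu_2}},\]
where $\mu_1,\mu_2$ are probability measures. The \emph{mixture model hypothesis} at level $\epsilon$ asserts that $s(\mu)>\epsilon\fn{B_\mu}$. Their test uses the 4th moment operator $T_\mu(A)=\int\ip{Ax}{x}\,xx^T\,d\mu(x)$ on symmetric matrices, together with the \emph{$L^p$-$L^2$ equivalence} condition
\begin{equation}\label{lpl2}
\Big(\int|\ip xv|^p\,d\mu(x)\Big)^{1/p}\le\beta\Big(\int\ip xv^2\,d\mu(x)\Big)^{1/2},\qquad v\in\R^d.
\end{equation}
Their main result \cite[Theorem 1.19]{BKT} states that if $\mu\ne\delta_0$ satisfies \eqref{lpl2} with $p=8$, then
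\begin{equation}\label{bkt}
\frac{\Delta^3}{200\beta^8}\le\Big(\frac{s(\mu)}{\fn{B_\mu}}\Big)^2\le4\Delta,\qquad
\Delta=\frac{\lambda_2(T_\mu)}{\lambda_1(T_\mu)}+1-\frac{\fn{B_\mu}^2}{\lambda_1(T_\mu)}.
\end{equation}
We know of no later improvement. The following example shows that a better analysis of $T_\mu$ can remove neither the cube nor the assumption. All examples are proved in Section \ref{sec:ex}.

\begin{example}[Four moments do not suffice]\label{ex:four}
For arbitrarily small $\epsilon>0$ there are pairs $\mu,\mu'$ with the same moments up to order four, with $\fn{B_\mu}=1$, and with either one of the following properties. Here $\beta$ and the implied constants are absolute.
\begin{enumerate}[(1)]
\item Both satisfy \eqref{lpl2} with $p=8$, while $s(\mu)^2\asymp\epsilon^{3/2}$ and $s(\mu')^2\asymp\epsilon^{1/2}$.
\item Both satisfy \eqref{lpl2} with $p=4$, while $s(\mu)^2\asymp\epsilon$ and $s(\mu')^2\asymp1$.
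\end{enumerate}
\end{example}

Inequality \eqref{bkt} also concerns only two components. In \cite[Section 7.1]{BKT} it is observed that pairwise distances cannot distinguish three components from two. It is conjectured there that $\lambda_3(T_\mu)\asymp\lambda_1(T_\mu)$ forces three components with a stronger separation property, such as quantitative linear independence. We use the following notion.

\begin{definition}
The $i$th \emph{height} of a family $y_1,\dots,y_k$ is the distance from $y_i$ to the affine hull of the other points. For $k\ge2$, let
\[s_k(\mu)=\frac12\sup_{\mu=\frac1k(\mu_1+\dots+\mu_k)}\big(\text{least height of }B_{\mu_1},\dots,B_{\mu_k}\big),\]
where the $\mu_i$ are probability measures and distances are in the Frobenius norm. In particular $s_2(\mu)=s(\mu)$.
\end{definition}

\subsection{The reweighted operator and its eigenvalues}
\begin{definition}
A \emph{weight} for $\mu\in\mathcal P_2(\R^d)$ is a function $w>0$ with $\int w\,d\mu=1$ and $\int(1+\|x\|^4)w^{-1}d\mu<\infty$. Put $c_w=\int w^{-1}d\mu$, let $\nu$ be the probability measure $(c_ww)^{-1}\mu$, and define
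\[C_{\mu,w}=c_w\,(T_\nu-B_\nu\otimes B_\nu),\qquad \kappa_j(\mu)=\inf_w\lambda_j(C_{\mu,w}).\]
\end{definition}
Weights always exist, for instance $w\propto1+\|x\|^2$. The factor $c_w=1+\chi^2(\mu\|\nu)$ is a penalty for moving from $\mu$ to $\nu$. The \emph{reweighted eigenvalues} $\kappa_j(\mu)$ are orthogonal invariants of $\mu$.

\begin{remark}
For $\mu=\sum_ip_i\delta_{x_i}$, the number $\kappa_1(\mu)$ is the infimum of $t$ over symmetric matrices $M$ and $w_i>0$ satisfying
\[\sum_ip_iw_i=1,\qquad \sum_i\frac{p_i}{w_i}(x_ix_i^T-M)\otimes(x_ix_i^T-M)\preceq tI.\]
By Schur complements, this is a semidefinite program of polynomial size.
\end{remark}

Our approach draws on several earlier lines of work.
\begin{enumerate}[(1)]
\item (Change of density) The little Grothendieck theorem \cite{Pisier} turns first moment bounds into weighted second moment bounds, and Nesterov \cite{Nesterov} gave its algorithmic form. A pruning version is due to Steinhardt, Charikar and Valiant \cite{SCV}. Applied directly, the theorem gives Theorem \ref{first} below with $1/(2\pi)$ in place of $1/3$. We handle the equal weight constraint with the inequality of Goemans and Williamson \cite{GW}, as Frieze and Jerrum \cite{FJ} did for graph bisection.
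\item (Several components) Higher order Cheeger inequalities for graphs appear in \cite{LOT,LRTV,Li}, and for reweighted eigenvalues in \cite{KLT}. Khot and Naor \cite{KN} proved Grothendieck inequalities for partitions into $k$ parts. Their objective is a quadratic form in the sums over the parts, and it does not control the least height.
\item (Degree regularization) The weight in Theorem \ref{third} is modeled on the regularized Laplacians of spectral clustering \cite{CCT}.
\end{enumerate}

\subsection{Main results}
The first main result replaces \eqref{bkt} by a linear estimate valid wherever $s(\mu)$ is defined.

\begin{theorem}\label{first}
For every $\mu\in\mathcal P_2(\R^d)$,
\[\tfrac13\,\kappa_1(\mu)\le s(\mu)^2\le\kappa_1(\mu).\]
\end{theorem}

\begin{remark}
By \cite[Lemma 3.12]{BKT}, $\lambda_1(T_\nu-B_\nu\otimes B_\nu)$ is within a factor $2$ of $\lambda_2(T_\nu)+\lambda_1(T_\nu)-\fn{B_\nu}^2$. Thus $s(\mu)^2$ is comparable to the smallest penalized value of the gap used in \eqref{bkt}. Also, for any sequence of measures $\mu^{(n)}\neq\delta_0$ with finite second moments, $s(\mu^{(n)})/\fn{B_{\mu^{(n)}}}\to0$ if and only if $\kappa_1(\mu^{(n)})/\fn{B_{\mu^{(n)}}}^2\to0$. This answers \cite[Problem 2]{BKT} with no further assumption.
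\end{remark}

The second main result is the core of the paper. It treats any number of components, with no loss in the index of the eigenvalue.

\begin{theorem}\label{second}
There is an absolute constant $c>0$ such that for every $\mu\in\mathcal P_2(\R^d)$ and every $k\ge2$,
\[c\,(\log k)\,\kappa_{k-1}(\mu)\le s_k(\mu)^2\le\frac{k^2}4\,\kappa_{k-1}(\mu).\]
\end{theorem}

Both sides are sharp for every $k$, the left one up to the value of $c$.

\begin{example}\label{ex:upper}
If $\mu$ is uniform on the basis $e_1,\dots,e_k$, then $s_k(\mu)^2=\frac{k^2}4\kappa_{k-1}(\mu)$.
\end{example}

\begin{example}\label{ex:lower}
Let $\mu$ be the law of $(R,g/R)$, where $g$ is standard normal in $\R^D$ and $D\ge k-1$. As $R\to\infty$, we have $s_k(\mu)^2\le(\pi\log k+o(1))\kappa_{k-1}(\mu)$. These measures also show that $1/3$ in Theorem \ref{first} cannot be replaced by a number above $2/\pi$.
\end{example}

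Theorem \ref{second} yields the conjecture of \cite{BKT} for the unweighted operator, for all $k$.

\begin{corollary}\label{conj}
Suppose that $\mu\ne\delta_0$ satisfies \eqref{lpl2} with $p=8$, and let $k\ge2$. There is a decomposition $\mu=\frac1k(\mu_1+\dots+\mu_k)$ such that for every $i$,
\[\dist\big(B_{\mu_i},\operatorname{span}\{B_{\mu_j}:j\ne i\}\big)\ge\frac{c\sqrt{\log k}}{\beta^4}\Big(\frac{\lambda_k(T_\mu)}{\lambda_1(T_\mu)}\Big)^{3/2}\fn{B_\mu},\]
where $c>0$ is an absolute constant.
\end{corollary}

The third main result needs no optimization over weights. Like \eqref{bkt}, it costs one eigenvalue computation.

\begin{theorem}\label{third}
Suppose that $\mu\ne\delta_0$ satisfies \eqref{lpl2} for some $p>2$. Let
\[w_0(x)=\frac12\Big(1+\frac{\ip{B_\mu x}{x}}{\fn{B_\mu}^2}\Big),\qquad\theta=\frac{\lambda_1(C_{\mu,w_0})}{\fn{B_\mu}^2}.\]
Then
\[\frac\theta4\Big(\frac{\theta}{2\beta^2}\Big)^{p/(p-2)}\le\Big(\frac{s(\mu)}{\fn{B_\mu}}\Big)^2\le\theta.\]
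\end{theorem}

\begin{remark}
For $p=8$ the lower bound is at least $\theta^{7/3}/(11\beta^{8/3})$. For $p=4$, where no test based on four moments works, it is $\theta^3/(16\beta^4)$. For $p<4$ the operator $T_\mu$ need not even exist.
\end{remark}

\begin{example}\label{ex:exp}
For each $p>2$ there are measures satisfying \eqref{lpl2} with $\beta\le C_p$ for which $s(\mu)/\fn{B_\mu}$ is arbitrarily small and $(s(\mu)/\fn{B_\mu})^2\le C_p\,\theta^{1+p/(p-2)}$. So the exponent in Theorem \ref{third} is optimal.
\end{example}

\subsection{Notation}
Eigenvalues are listed in decreasing order and padded with zeros, and $z\otimes z$ is the operator $a\mapsto\ip az z$. The letters $c,C$ denote positive absolute constants. We write $\E$ for integration against $\mu$ and $\E_g$ for expectation over auxiliary Gaussian vectors.

We prove Theorems \ref{first} and \ref{second} for an arbitrary integrable function $Y$ with $\E Y=0$ and with values in a finite dimensional inner product space $\mathcal H$. The stated results are the case $Y=xx^T-B_\mu$. In this setting a weight satisfies $w>0$, $\E w=1$ and $\E[(1+\|Y\|^2)/w]<\infty$, and
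\[\ip{C_wa}a=\min_{b\in\R}\E\frac{(\ip aY-b)^2}{w},\qquad\kappa_j=\inf_w\lambda_j(C_w).\]
For bounded $f$ put $y(f)=\E[fY]$. Adding a constant to $f$ does not change $y(f)$. A decomposition into $k$ parts is a family of densities $\rho_i\ge0$ with $\E\rho_i=1$ and $\sum_i\rho_i=k$, and $s_k$ is defined through the heights of the points $y(\rho_i)$. The set
\[Z=\{y(\phi):|\phi|\le1,\ \E\phi=0\}\]
is compact, convex and symmetric. Taking $\rho_{1,2}=1\pm\phi$ gives $s_2=\max_{z\in Z}\|z\|$. For every $a\in\mathcal H$ and every weight $w$,
\begin{equation}\label{support}
\tfrac12\E|\ip aY|\le\max_{z\in Z}\ip az=\min_b\E|\ip aY-b|\le\ip{C_wa}a^{1/2}.
\end{equation}
The equality is attained by $\phi=\operatorname{sign}(\ip aY-b)$, where $b$ is a median and the value on ties makes $\E\phi=0$. The first inequality follows from $|b|\le\E|\ip aY-b|$, and the last from Cauchy--Schwarz.

For an affine function $\ell$ on $\mathcal H$, let $\|\ell\|$ be the norm of its gradient. Affine functions $\ell_i$ are \emph{dual} to points $y_j$ if $\ell_i(y_j)=\delta_{ij}$. In that case the $i$th height is at least $1/\|\ell_i\|$. Equality holds for the \emph{barycentric coordinates}, which are the dual functions with gradients parallel to the affine hull.

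\subsection{Organization of the paper}
Sections \ref{sec:first}, \ref{sec:second} and \ref{sec:third} prove the three main results in order, with Corollary \ref{conj} at the end of Section \ref{sec:second}. Section \ref{sec:ex} verifies the examples, and Section \ref{sec:future} lists what remains open.

\section{Proof of the first main result}\label{sec:first}
We begin with a duality statement that allows linear side constraints. For a vector valued function $v$, the $v_l$ denote its coordinates in an orthonormal basis.

\begin{lemma}\label{duality}
Let $\mathcal U\subset L^1(\mu)$ be a subspace of dimension at most $m$ that contains the constants. There is an $\mathcal H$-valued function $v$ with $\|v\|\le1$, $\E[uv]=0$ for all $u\in\mathcal U$, and $\sum_l\|y(v_l)\|^2\ge\kappa_m$.
\end{lemma}
\begin{proof}
Assume $\kappa_m>0$. Let $\mathcal R$ be the space of $\mathcal H$-valued functions with coordinates in $\mathcal U$. Let $\mathcal C$ consist of the self-adjoint operators $\Gamma$ for which there are a weight $w$ and $R\in\mathcal R$ with
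\[\ip{\Gamma a}a\ge\E[\ip a{Y-R}^2/w],\qquad a\in\mathcal H.\]
This set is convex because $(t,w)\mapsto t^2/w$ is convex. The function $\ip aR$ is constant for all $a$ in a subspace of codimension at most $m-1$. On that subspace $\ip{\Gamma a}a\ge\ip{C_wa}a$, so $\lambda_1(\Gamma)\ge\kappa_m$ by the Courant--Fischer theorem. Separating $\mathcal C$ from the open convex set $\{\lambda_1<\kappa_m\}$ gives $Q\succeq0$ with $\Tr Q=1$ and $\Tr(Q\Gamma)\ge\kappa_m$ on $\mathcal C$.

Given $R\in\mathcal R$, take $w\propto\|Q^{1/2}(Y-R)\|+\epsilon(1+\|Y\|+\|R\|)$ and let $\epsilon\to0$. This yields $(\E\|Q^{1/2}(Y-R)\|)^2\ge\kappa_m$. Projecting onto the range of $Q$, we see that the $L^1$ distance from $Q^{1/2}Y$ to $\mathcal R$ is at least $\sqrt{\kappa_m}$. The Hahn--Banach theorem provides $v$ with $\|v\|\le1$ that annihilates $\mathcal R$ and satisfies
\[\sqrt{\kappa_m}\le\E\ip{Q^{1/2}Y}{v}=\sum_l\ip{Q^{1/2}e_l}{y(v_l)}\le\Big(\sum_l\|y(v_l)\|^2\Big)^{1/2}.\qedhere\]
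\end{proof}

For a subspace $F\subset\mathcal H$, let $\mathcal U_F$ be spanned by the constants and the functions $\ip aY$, $a\in F$. If $\mathcal U\supset\mathcal U_F$ in Lemma \ref{duality}, then every $y(v_l)$ is orthogonal to $F$.

For $\|v\|\le1$ and a standard Gaussian vector $g$, put $\psi_g=\|v\|\operatorname{sign}\ip gv$. The classical hyperplane rounding identities read
\begin{equation}\label{round}
\E_g[g_l\psi_g]=\sqrt{\tfrac2\pi}\,v_l,\qquad
\E_g[\psi_g(x)\psi_g(x')]=\|v(x)\|\,\|v(x')\|\,\tfrac2\pi\arcsin t,
\end{equation}
where $t$ is the cosine of the angle between $v(x)$ and $v(x')$.

\begin{prop}\label{width}
If $\dim F<m$, then $\max_{z\in Z}\dist(z,F)^2\ge\kappa_m/3$.
\end{prop}
\begin{proof}
Take $v$ from Lemma \ref{duality} with $\mathcal U=\mathcal U_F$, and let $P$ be the projection onto $F^\perp$. The coordinates $g_l$ are orthonormal random variables, so \eqref{round} and Bessel's inequality give $\E_g\|Py(\psi_g)\|^2\ge\frac2\pi\kappa_m$.

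The inequality $\frac1\pi\arccos t\ge0.878\,\frac{1-t}2$ on $[-1,1]$ from \cite{GW} says that $\frac2\pi\arcsin t\le0.122+0.878\,t$. Integrating \eqref{round} in $x$ and $x'$ gives
\[\E_g(\E\psi_g)^2\le0.122+0.878\|\E v\|^2=0.122.\]
Hence $\E_g(1+|\E\psi_g|)^2\le(1+\sqrt{0.122})^2<6/\pi$. For some $g$ we therefore have $\|Py(\psi_g)\|^2\ge\frac13\kappa_m(1+|\E\psi_g|)^2$. Take $z=y(\phi)$ with $\phi=(\psi_g-\E\psi_g)/(1+|\E\psi_g|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
The upper bound follows from \eqref{support}. The lower bound is Proposition \ref{width} with $m=1$ and $F=\{0\}$.
\end{proof}

\section{Proof of the second main result}\label{sec:second}
We first prove the upper bound, and the lower bound without its logarithm. To gain the logarithm, we construct all but a few components by maximizing a penalized volume. The missing components are then added with smaller heights, and a mixing procedure repairs this defect. Throughout, $m=k-1$.

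\subsection{Upper bound for $s_k$}
Let $(\rho_i)$ be a decomposition whose heights are at least $h>0$. Let $a$ be a unit vector in the $m$-dimensional space parallel to the affine hull of the $y(\rho_i)$. Write $a=\sum_ic_iy(\rho_i)$ with $\sum_ic_i=0$. Applying the gradients of the barycentric coordinates gives $|c_i|\le1/h$. So $\phi=\frac hk\sum_ic_i\rho_i$ satisfies $|\phi|\le1$ and $\E\phi=0$, which means $\frac hka\in Z$. By \eqref{support}, $\ip{C_wa}a\ge h^2/k^2$ for every weight $w$. Thus $\kappa_m\ge h^2/k^2$, and $s_k^2\le\frac{k^2}4\kappa_m$.

\subsection{Lower bound for bounded $k$}
From now on we assume $\kappa_m>0$ and rescale $Y$ so that $\kappa_m=1$. By Proposition \ref{width}, $Z$ has dimension at least $m$. Choose $z_i=y(\phi_i)\in Z$, $1\le i\le k$, spanning a simplex of maximal $m$-dimensional volume. Each $z_i$ is a point of $Z$ farthest from the affine hull of the others. By the symmetry of $Z$ and Proposition \ref{width}, all heights are at least $1/\sqrt3$. The decomposition $\rho_i=1+\frac12(\phi_i-\frac1k\sum_j\phi_j)$ then gives $s_k^2\ge1/48$.

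It remains to treat $k$ larger than an absolute constant, which we assume from here on. Set
\[J=\lfloor\tfrac1{10}\log_2k\rfloor,\qquad\tau=2^J,\qquad n=2\tau^2,\qquad N=k-n.\]

\subsection{Three analytic lemmas}
The first lemma uses $n$ spare dimensions to gain a factor $\sqrt J$, by means of a Riesz product.

\begin{lemma}\label{long}
Let $\dim F\le m-n-1$, and let $\xi\ge0$ satisfy $\E\xi\le1$. There is $f$ with $0\le f\le\tau$, $\E f=1$, $\E[\xi f]\le2$ and $\dist(y(f),F)\ge\sqrt J/5$.
\end{lemma}
\begin{proof}
Let $\sigma=\frac12(1+\xi)\mu$, a measure of mass at most $1$. We choose $v^1,\dots,v^n$ successively by Lemma \ref{duality}. Let $V_j$ be the operator on $L^2(\sigma)$ with kernel $\ip{v^j(x)}{v^j(x')}$. It is positive semidefinite with trace at most $1$. When choosing $v^j$, let $\mathcal U$ be spanned by $\mathcal U_F$ and the functions $(1+\xi)e$, where $e$ runs over $n$ leading eigenfunctions of $\sum_{i<j}V_i$ (all of them, if there are fewer). Then $\dim\mathcal U\le m$, and $V_j$ annihilates these eigenfunctions. Hence
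\[\Tr\Big(V_j\sum_{i<j}V_i\Big)\le\lambda_{n+1}\Big(\sum_{i<j}V_i\Big)\le\frac{j-1}n,\qquad\text{and so}\qquad\Tr\Big(\sum_{j}V_j\Big)^2\le2n.\]
Put $v=n^{-1/2}(v^1,\dots,v^n)$ and $K(x,x')=\ip{v(x)}{v(x')}$, and let $P$ be the projection onto $F^\perp$. Then $\|v\|\le1$, $\sum_l\|Py(v_l)\|^2\ge1$, and $\iint K^2\,d\sigma\,d\sigma\le2/n=\tau^{-2}$.

Take independent Gaussian vectors $g^1,\dots,g^J$ and let $\Pi=\prod_{j=1}^J(1+\psi_{g^j})$, so that $0\le\Pi\le\tau$. By \eqref{round}, $\E_g[g^j_l\Pi]=\sqrt{2/\pi}\,v_l$. Bessel's inequality gives $\E_g\|Py(\Pi)\|^2\ge2J/\pi$. Since $\frac2\pi|\arcsin t|\le|t|$, we also have
\[\E_g[\Pi(x)\Pi(x')]\le(1+|K(x,x')|)^J\le1+\tau|K(x,x')|.\]
Consequently $D=(1+(\int\Pi\,d\sigma)^2)^{1/2}$ satisfies $\E_gD^2\le3$. Fix a realization with $\|Py(\Pi)\|^2\ge\frac{2J}{3\pi}D^2$. The function $f_0=\Pi/(2D)$ has $\E[(1+\xi)f_0]\le1$, and $f=f_0+1-\E f_0$ has the required properties.
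\end{proof}

The second lemma supplies the missing dimensions while barely disturbing a given family of functionals.

\begin{lemma}\label{short}
Let $V\subset\mathcal H$ have dimension $m-n$, and let $a_1,\dots,a_N\in V$ satisfy $\E|\ip{a_i}Y|\le k$. There are $z_1,\dots,z_n\in Z$ and $b_1,\dots,b_n\in V^\perp$ with $\ip{b_j}{z_l}=\delta_{jl}$ and
\[|\ip{a_i}{z_l}|\le k^{-3},\qquad\|b_l\|\le30\sqrt{\log k},\qquad\E|\ip{b_l}Y|\le2k^4.\]
\end{lemma}
\begin{proof}
Let $Z'=\{z\in Z:\max_i|\ip{a_i}z|\le k^{-3}\}$ and $t=5\sqrt{\log k}$. We claim that for every subspace $F\supset V$ with $\dim F<m$, some $z\in Z'$ has $\dist(z,F)\ge1/(6t)$.

Take $v$ from Lemma \ref{duality} with $\mathcal U=\mathcal U_F$, and let $P$ be the projection onto $F^\perp$. Let $\chi$ be the nearest point map from $\R$ to $[-t,t]$. Put $\psi=\|v\|\,\chi(\ip gv/\|v\|)$, with $\psi=0$ where $v=0$. Gaussian integration by parts gives $\E_g[g_l\psi]=\alpha v_l$ with $\alpha=\mathbb P(|g_1|\le t)\ge\frac12$. So $\E_g\|Py(\psi)\|^2\ge\frac14$. Moreover, pointwise,
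\[\E_g(\psi-\ip gv)^2\le\E_g[g_1^21_{\{|g_1|>t\}}]\le k^{-9}.\]
Since $\E[\ip{a_i}Yv]=0$, Minkowski's inequality gives $\E_g\ip{a_i}{y(\psi)}^2\le k^{-7}$. Thus $D=(1+k^6\sum_i\ip{a_i}{y(\psi)}^2)^{1/2}$ satisfies $\E_gD^2\le2$. Fix $g$ with $\|Py(\psi)\|^2\ge D^2/8$. Then $z=y((\psi-\E\psi)/(2tD))$ proves the claim.

Now choose $z_1,\dots,z_n\in Z'$ whose projections onto $V^\perp$ span a parallelepiped of maximal volume. By the claim this volume is positive. By maximality, $z_l$ is a point of $Z'$ farthest from $F_l=V+\operatorname{span}\{z_j:j\ne l\}$. Let $b_l$ be the shortest vector in $F_l^\perp$ with $\ip{b_l}{z_l}=1$. Then $\|b_l\|=1/\dist(z_l,F_l)\le6t$, and $|\ip{b_l}z|\le1$ on $Z'$. As $k^{-4}Z\subset Z'$, the last bound of the lemma follows from \eqref{support}.
\end{proof}

The third lemma identifies sets that can be discarded.

\begin{lemma}\label{ui}
There is a probability measure $q=\omega\mu$ such that for all $a\in\mathcal H$ and all measurable sets $S$,
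\[\E[|\ip aY|1_S]\le Ck\,q(S)^{1/2}\big(\|a\|+\E|\ip aY|\big).\]
\end{lemma}
\begin{proof}
Choose $w$ with $\lambda_m(C_w)\le2$, and let $F$ be spanned by $m-1$ leading eigenvectors of $C_w$. Every $\ip aY$ can be written as $W+u$ with $u\in\mathcal U_F$ and $\E[W^2/w]\le2\|a\|^2$. By Auerbach's lemma, $\mathcal U_F$ has a basis $u_1,\dots,u_{m'}$, $m'\le m$, with $\E|u_j|=1$ and $|u|\le(\E|u|)\sum_j|u_j|$ for all $u\in\mathcal U_F$. Put $\omega=\frac w2+\frac1{2m'}\sum_j|u_j|$. Then $\E[|W|1_S]\le2\|a\|q(S)^{1/2}$ by Cauchy--Schwarz, and $\E[|u|1_S]\le2m\,q(S)\E|u|$. Finally, $\E|u|\le\E|\ip aY|+\sqrt2\|a\|$.
\end{proof}

\subsection{Repairing a simplex}
\begin{lemma}\label{repair}
Let $\ell_1,\dots,\ell_k$ be dual to $y_1,\dots,y_k$, and let $t\ge0$ be an integer with $3^tn\le k$. Suppose that $\|\ell_i\|\le(4/3)^t\eta$ for all $i$, and that $\|\ell_i\|\le\eta$ for all but $n$ indices. Then one can replace at most $3^tn$ of the points by convex combinations of $y_1,\dots,y_k$ so that all heights are at least $1/(13\eta)$.
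\end{lemma}
\begin{proof}
Mark the $n$ exceptional indices. Given a marked index $0$ and two unmarked indices $1,2$ (after relabeling), make the replacements
\begin{align*}
y_0'&=\tfrac12y_1+\tfrac12y_2,&\ell_0'&=-\tfrac12\ell_0+\ell_1+\ell_2,\\
y_1'&=\tfrac23y_0+\tfrac13y_1,&\ell_1'&=\tfrac34\ell_0+\tfrac32(\ell_1-\ell_2),\\
y_2'&=\tfrac23y_0+\tfrac13y_2,&\ell_2'&=\tfrac34\ell_0-\tfrac32(\ell_1-\ell_2),
\end{align*}
and mark all three. Duality of the whole family is preserved, and the three new functions have norm at most $\frac34\|\ell_0\|+3\eta$. In one round, apply this to every marked index, using disjoint pairs of unmarked indices. After $t$ rounds there are $3^tn$ marked indices. Their functions have norm at most $\eta+3\eta\sum_{j\ge0}(3/4)^j=13\eta$.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of the lower bound in Theorem \ref{second}]
\emph{Step 1: a penalized volume.} Take $q=\omega\mu$ from Lemma \ref{ui}, put $r=\sqrt k$, and write $\|\cdot\|_r$ for the norm of $L^r(q)$. Call $f$ admissible if $0\le f\le\tau$ and $\E f=1$. Among admissible $f_1,\dots,f_N$, maximize
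\[\log\operatorname{vol}_{N-1}\operatorname{conv}\{y(f_1),\dots,y(f_N)\}-\|G\|_r,\qquad G=k+\sum_{i=1}^Nf_i.\]
The objective is upper semicontinuous on a weak-$*$ compact set, and it is finite somewhere because $\dim Z\ge m$. Fix a maximizer and write $y_i=y(f_i)$.

Replacing every $f_i$ by $(f_i+1)/2$ lowers the logarithm by $(N-1)\log2$, and makes the penalty at most $\frac12\|G\|_r+k$. Hence $\|G\|_r\le4k$, and
\begin{equation}\label{tail}
q(S)\le2^{-\sqrt k},\qquad\text{where }S=\{G>8k\}.
\end{equation}
Let $\xi=\omega\,(G/\|G\|_r)^{r-1}$, so that $\E\xi\le1$. An admissible $f$ has $rf/G\le1$. Therefore $(G+f)^r\le G^r+2rG^{r-1}f$, and
\[\|G+f\|_r\le\|G\|_r+2\E[\xi f].\]
Let $A_i$ be the affine hull of $\{y_j:j\ne i\}$ and $h_i=\dist(y_i,A_i)$. Replacing $f_i$ by $f$ multiplies the volume by $\dist(y(f),A_i)/h_i$. Maximality gives
\begin{equation}\label{exchange}
\dist(y(f),A_i)\le e^4h_i\qquad\text{for all admissible $f$ with }\E[\xi f]\le2.
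\end{equation}
Let $\ell_i$ be the barycentric coordinates of $y_1,\dots,y_N$, with gradients $a_i$. Taking $f=1+\phi$ in \eqref{exchange} shows that $|\ell_i|\le e^4$ on $Z$. By symmetry and \eqref{support}, $\E|\ip{a_i}Y|\le2e^4$.

The direction space of $A_i$ has dimension $N-2=m-n-1$. Apply Lemma \ref{long} to this space and to $\xi$, and use \eqref{exchange} for the resulting $f$ and for the constant $1$. We get
\[\sqrt J/5\le\dist(y(f),A_i)+\dist(0,A_i)\le2e^4h_i.\]
So $\|\ell_i\|\le C/\sqrt J$ for $i\le N$.

\emph{Step 2: the remaining $n$ points.} Apply Lemma \ref{short} to the $a_i$ and the direction space $V$ of the affine hull of $y_1,\dots,y_N$. Write $z_l=y(\phi_l)$ with $|\phi_l|\le1$ and $\E\phi_l=0$, and define
\[f_{N+l}=\phi_l+\frac1N\sum_{i\le N}f_i,\qquad y_{N+l}=y(f_{N+l}),\qquad\ell'_{N+l}(y)=\ip{b_l}{y-y_1}.\]
For $i\le N$ put $\ell_i'=\ell_i-\sum_l\ell_i(y_{N+l})\,\ell_{N+l}'$. Then $\ell_1',\dots,\ell_k'$ are dual to $y_1,\dots,y_k$. Since $|\ell_i(y_{N+l})|\le\frac1N+k^{-3}$ and $n\le2k^{1/5}$,
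\begin{equation}\label{norms}
\|\ell_i'\|\le C/\sqrt J\quad(i\le N),\qquad\|\ell_i'\|\le C\sqrt J\quad(i>N).
\end{equation}
Moreover $\E|\ip{\nabla\ell_i'}Y|\le k^5$ for all $i$.

\emph{Step 3: truncation.} Let $\tilde f_i=f_i1_{S^c}+\E[f_i1_S]$ for $i\le k$. Since $-1\le f_i\le\tau+1$ and $\E|f_i|\le2$, we have
\[\E\tilde f_i=1,\qquad-2\le\tilde f_i\le\tau+3,\qquad\sum_i\tilde f_i\le7k+n(\tau+1)+2k\le10k.\]
Also $y(\tilde f_i)=y_i-\E[f_i1_SY]$. By Lemma \ref{ui} and \eqref{tail}, each entry of the matrix $\Gamma=(\ell_j'(y(\tilde f_i)))_{j,i}$ differs from $\delta_{ji}$ by at most $Ck^72^{-\sqrt k/2}\le k^{-3}$. Each entry of $\Gamma^{-1}$ then differs from $\delta_{ji}$ by at most $2k^{-3}$. The functions $\sum_i(\Gamma^{-1})_{ji}\ell_i'$ are dual to the points $y(\tilde f_i)$, and they satisfy \eqref{norms} with a larger $C$.

\emph{Step 4: repair and normalization.} Apply Lemma \ref{repair} with $\eta=C/\sqrt J$ and the least $t$ such that $(4/3)^t\ge J$. Then $3^t\le CJ^4$, so $3^tn(\tau+5)\le k$. Form the same convex combinations of the functions $\tilde f_i$. This gives functions $\hat f_i\ge-2$ with $\E\hat f_i=1$ and $\sum_i\hat f_i\le11k$, such that the points $y(\hat f_i)$ have heights at least $c\sqrt J$. Finally,
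\[\rho_i=1+\frac1{13}\Big(\hat f_i-\frac1k\sum_j\hat f_j\Big)\]
is nonnegative, with $\E\rho_i=1$ and $\sum_i\rho_i=k$. The heights of the $y(\rho_i)$ are those of the $y(\hat f_i)$ divided by $13$. Hence $s_k^2\ge cJ\ge c'\log k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conj}]
Write $B=B_\mu$ and $\lambda_j=\lambda_j(T_\mu)$, and assume $\lambda_k>0$. Let $Y=P(xx^T)$, where $P$ is the projection onto $B^\perp$. The span of $k$ leading eigenvectors of $T_\mu$ meets $B^\perp$ in dimension at least $k-1$. For a unit matrix $A$ in this intersection, $W=\ip AY=\ip{Ax}x$ has $\E W^2\ge\lambda_k$. By \cite[Lemma 3.7 and Theorem 1.17]{BKT}, $\E W^4\le\beta^8\fn B^4$ and $\lambda_1\ge\fn B^2$. H\"older's inequality gives
\[\E|W|\ge\frac{(\E W^2)^{3/2}}{(\E W^4)^{1/2}}\ge L:=\beta^{-4}(\lambda_k/\lambda_1)^{3/2}\fn B.\]
By \eqref{support}, $\kappa_{k-1}\ge L^2/4$ for this $Y$. Theorem \ref{second}, applied to $Y$, gives a decomposition for which the matrices $PB_{\mu_i}$ have least height $h\ge cL\sqrt{\log k}$.

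Their centroid is $0$. So the gradients $A_i$ of their barycentric coordinates satisfy $\ip{A_i}{B_{\mu_j}}=\delta_{ij}-\frac1k$ and $\fn{A_i}\le1/h$. The numbers $t_j=\ip B{B_{\mu_j}}/\fn B^2$ are nonnegative and sum to $k$. Hence
\[A_i'=A_i+\frac1k\Big(\frac B{\fn B^2}-\sum_lt_lA_l\Big)\quad\text{satisfies}\quad\ip{A_i'}{B_{\mu_j}}=\delta_{ij}.\]
Positive semidefiniteness gives $h\le\fn{B_{\mu_1}-B_{\mu_2}}\le k\fn B$. Therefore $\fn{A_i'}\le3/h$, and the distances in the corollary are at least $h/3$.
\end{proof}

\section{Proof of the third main result}\label{sec:third}
The key point is that, with the weight $w_0$, the eigenvalue equation forces the leading eigenfunction to be bounded.

\begin{proof}[Proof of Theorem \ref{third}]
Rescale so that $\fn{B_\mu}=1$, and put $D(x)=\ip{B_\mu x}x$. Then $\E D=1$ and $w_0=(1+D)/2$. The measure $\mu$ is supported on the range of $B_\mu$, where $\|x\|^2/w_0$ is bounded. So $w_0$ is a weight, and the upper bound follows from Theorem \ref{first}.

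Assume $\theta>0$. Let $\nu=(c_{w_0}w_0)^{-1}\mu$, and let $A$ be a unit leading eigenvector of $C_{\mu,w_0}$. Put
\[W(x)=\ip{Ax}x,\qquad\varphi=\frac{W-\int W\,d\nu}{w_0}.\]
The function $\varphi$ is bounded almost everywhere, $\E\varphi=0$, and the eigenvalue equation reads $\theta A=\E[\varphi\,xx^T]$. Let $r=p/(p-2)$ and take norms with respect to $\mu$. H\"older's inequality and \eqref{lpl2} give, for every $u\in\R^d$,
\[\theta|W(u)|=|\E[\varphi\ip xu^2]|\le\beta^2\|\varphi\|_rD(u).\]
Since $c_{w_0}\ge1$, we have $\int D\,d\nu=2/c_{w_0}-1\le1$. It follows that
\[\theta\|\varphi\|_\infty\le2\beta^2\|\varphi\|_r\le2\beta^2\|\varphi\|_\infty^{1-1/r}\|\varphi\|_1^{1/r},\]
and so $\|\varphi\|_\infty\le(2\beta^2/\theta)^r\|\varphi\|_1$.

By \eqref{support}, there is $b$ with $\E|W-b|\le s(\mu)$. Using $w_0\ge\frac12$,
\[\|\varphi\|_1=c_{w_0}\int\Big|W-\int W\,d\nu\Big|\,d\nu\le2c_{w_0}\int|W-b|\,d\nu\le4s(\mu).\]
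We conclude that
\[\theta=\E[\varphi(W-b)]\le\|\varphi\|_\infty\,s(\mu)\le4(2\beta^2/\theta)^rs(\mu)^2.\qedhere\]
\end{proof}

\section{Proof of the examples}\label{sec:ex}
We will use the fact that if $X\sim\mathcal N(0,\Sigma)$ and $\fn A\le1$, then $\ip{AX}X$ has mean $\ip A\Sigma$ and variance at most $2\|\Sigma\|_{\mathrm{op}}^2$.

\begin{proof}[Proof of Example \ref{ex:four}]
Let $X=d^{-1/4}\sqrt\zeta\,g$. Here $g$ is standard normal in $\R^d$, and $\zeta\ge0$ is independent of $g$, takes two values, and has mean $1$. The second moment matrix is $I/\sqrt d$, and the moments up to order four depend on $\zeta$ only through its variance. Condition \eqref{lpl2} holds with $\beta=C_p(\E\zeta^{p/2})^{1/p}$. By \eqref{support} and the fact above, the separation parameter tends to $\min_b\E|\zeta-b|$ as $d\to\infty$.

Let $\eta$ be Bernoulli with mean $\epsilon\le\frac12$, and let $1\le t\le\epsilon^{-1/2}$. For $\mu$ take $\zeta=1+t(\eta-\epsilon)$. For $\mu'$ take $\zeta=1\pm t\sqrt{\epsilon(1-\epsilon)}$ with equal probabilities. The variances agree, while $s(\mu)^2\to t^2\epsilon^2$ and $s(\mu')^2\to t^2\epsilon(1-\epsilon)$. Choose $t=\epsilon^{-1/4}$ for (1) and $t=\epsilon^{-1/2}$ for (2).
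\end{proof}

\begin{proof}[Proof of Example \ref{ex:upper}]
The matrices $e_ie_i^T$ have a common height $h\le2s_k(\mu)$. The operator $C_{\mu,w}$ vanishes on the orthogonal complement of their $(k-1)$-dimensional direction space. That space contains a unit matrix $A$ with $\ip{Ax}x-b=h1_{\{e_1\}}(x)$ on the support of $\mu$, for some $b$. Hence $\lambda_{k-1}(C_{\mu,w})\le h^2/(kw(e_1))$. Letting $w(e_1)\to k$ gives $\kappa_{k-1}(\mu)\le h^2/k^2\le4s_k(\mu)^2/k^2$. Theorem \ref{second} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:lower}]
For $X=(R,g/R)$, the blocks of $XX^T$ are $R^2$, $g^T$, $g$ and $gg^T/R^2$. Let $\mu_i\le k\mu$ be a probability measure. Jensen's inequality gives $\exp(t\int\ip ug\,d\mu_i)\le ke^{t^2/2}$ for unit vectors $u$, so $\|\int g\,d\mu_i\|\le\sqrt{2\log k}$. The last block of $B_{\mu_i}$ has norm at most $kD/R^2$. Thus $s_k(\mu)\le2\sqrt{\log k}+o(1)$.

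The matrices $A_u=\frac1{\sqrt2}\left(\begin{smallmatrix}0&u^T\\u&0\end{smallmatrix}\right)$ form a space of dimension $D$, with $\fn{A_u}=\|u\|$ and $\ip{A_uX}X=\sqrt2\ip ug$. By \eqref{support}, $\kappa_{k-1}(\mu)\ge4/\pi$, which proves the first statement.

For the second, \eqref{support} gives $s(\mu)^2\to4/\pi$ as $R\to\infty$. Averaging over $A_{e_1},\dots,A_{e_D}$ and using Cauchy--Schwarz, every weight satisfies
\[\lambda_1(C_{\mu,w})\ge\frac2D\min_{b\in\R^D}\E\frac{\|g-b\|^2}w\ge\frac2D(\E\|g\|)^2.\]
The right side tends to $2$ as $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:exp}]
Fix an integer $t\ge2$ and put $\epsilon=t^{-p/2}$. For $d$ divisible by $t$, let $P$ be an orthogonal projection of rank $d/t$, and let
\[\Sigma_0=\frac I{\sqrt d},\qquad\Sigma_1=\frac{tP}{\sqrt d},\qquad\mu=(1-\epsilon)\mathcal N(0,\Sigma_0)+\epsilon\,\mathcal N(0,\Sigma_1).\]
Since $\epsilon t^{p/2}=1$ and $B_\mu\succeq\Sigma_0/2$, condition \eqref{lpl2} holds with $\beta\le C_p$. Direct computation gives $\fn{\Sigma_1-\Sigma_0}^2=t-1$, $1\le\fn{B_\mu}^2\le2$ and $\ip{B_\mu}{\Sigma_j}\le2$.

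Let $d\to\infty$. By \eqref{support}, $s(\mu)^2\to\epsilon^2(t-1)<t^{1-p}$. On each component, $w_0$ converges in probability to a constant that is at most $3/2$. For $A=(\Sigma_1-\Sigma_0)/\sqrt{t-1}$, the function $\ip{Ax}x$ converges in probability on the two components to constants that are $\sqrt{t-1}$ apart. Hence $\theta\ge c\,\epsilon t=c\,t^{1-p/2}$ for large $d$. Finally, $(\frac p2-1)(1+\frac p{p-2})=p-1$, and $t$ is arbitrary.
\end{proof}

\section{Future directions}\label{sec:future}
\subsection{The best constant}
The optimal constant in the lower bound of Theorem \ref{first} lies between $1/3$ and $2/\pi$. We have not determined it.

\subsection{Computation}
For $j\ge2$ the minimization defining $\kappa_j(\mu)$ is not convex, and our proof of Theorem \ref{second} is not an efficient algorithm. Can a decomposition with the stated heights be found in time polynomial in $k$, $d$ and the number of atoms of $\mu$?

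\end{document}
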